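\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{ERGM Convergence is Hard to Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one can tell when the Markov chain used to simulate an exponential random graph model (ERGM) has converged. Our models have $n$ vertices, an arbitrary weight for each pair of vertices, a fixed rational weight $\alpha$ for two-stars, and a fixed rational weight $\beta\ne0$ for triangles. If $\min(\alpha,\alpha+\beta)<0$, we show that it is \cc{coNP}-hard to distinguish models whose Glauber dynamics mixes in $O(n^2\log n)$ steps from models that need $e^{\Omega(n)}$ steps. Moreover, unless $\cc{RP}=\cc{NP}$, no polynomial time sampler that is allowed to give up can be both reliable on all of these models and successful on those that mix rapidly. For the remaining values of $\alpha$ and $\beta$, monotone coupling provides such a sampler. Our method also applies to the hard-core model on graphs of maximum degree $\Delta\ge3$. At every fixed activity above the uniqueness threshold, it is \cc{coNP}-hard to distinguish mixing time $O(n\log n)$ from mixing time $e^{\Omega(n)}$.
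\end{abstract}

\section{Introduction}

An \emph{exponential random graph model} (ERGM) gives each graph on a fixed vertex set a probability proportional to the exponential of a weighted sum of features. The classical features are edges, two-stars and triangles~\cite{FS}. In practice these models are simulated and fitted by running a Markov chain that changes one edge at a time, until a diagnostic declares that the chain has converged~\cite{CC}.

Bannister, Devanny and Eppstein~\cite{BDE} pointed out that neither the chain nor its termination test comes with a guarantee. They proved that sampling is intractable for ERGMs with individual edge weights and one shared triangle weight. This leaves a practitioner with a reasonable hope. The chain might be fast on the models that matter, and a good enough diagnostic might raise an alarm on the others. Hardness of sampling does not exclude this, since an alarm would be an acceptable answer on all of the hard instances.

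The hope is sometimes justified. For monotone systems, the coupling method of Propp and Wilson~\cite{PW} detects convergence soon after it occurs; Butts~\cite{Butts} adapted the method to ERGMs. For dense homogeneous ERGMs with positive interactions, a function of one variable separates fast from slow mixing away from critical points~\cite{BBS}, and slow mixing can often be bypassed~\cite{BNN}. The closest negative result is due to Bhatnagar, Bogdanov and Mossel~\cite{BBM}, who proved that several forms of convergence testing are hard, one of them \cc{coNP}-hard. Their chains are given by arbitrary circuits, so their reductions can program the transition rule. Here the rule is the standard one, and a reduction may choose only the edge weights.

We determine when convergence can be detected for ERGMs with individual edge weights, a fixed rational two-star weight $\alpha$, and a fixed rational triangle weight $\beta\neq0$. If $\min(\alpha,\alpha+\beta)\ge0$, the model is monotone and the method of Propp and Wilson applies. In every other case we show, for suitable constants $c,C>0$, that:
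\begin{itemize}
\item Unless $\cc{P}=\cc{NP}$, no polynomial time algorithm distinguishes models with mixing time at most $Cn^2\log n$ from models with mixing time more than $e^{cn}$.
\item Unless $\cc{NP}=\cc{coNP}$, no system of short, efficiently checkable certificates covers all models of the first kind and none of the second.
\item Unless $\cc{RP}=\cc{NP}$, no polynomial time sampler that may answer ``not converged'' is both reliable on every model and successful on the models of the first kind. The sampler need not use a Markov chain.
\end{itemize}

The chain needs order $n^2\log n$ steps just to visit every pair of vertices. The hard cases include the model of~\cite{BDE} with any fixed negative rational triangle weight, however small. They also include positive triadic closure combined with any negative two-star weight. These are worst-case results, and they use edge weights of magnitude $O(n)$ to force or forbid some edges.

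The same proof applies to the hard-core model on graphs of maximum degree $\Delta\geq3$. Below the uniqueness threshold $\lambda_c(\Delta)$, its Glauber dynamics mixes in $O(n\log n)$ steps on every such graph~\cite{CLV}, and at the threshold it mixes in polynomial time~\cite{CCYZ}. Above the threshold, sampling is hard~\cite{Sly,SS}, although the chain remains fast on many graphs. We show that, for every fixed activity above the threshold, it is \cc{coNP}-hard to tell the graphs with mixing time $O(n\log n)$ from those with mixing time $e^{\Omega(n)}$. To our knowledge no such gap was known for either model.

Our reduction builds a model with one visible phase, and with a second, dominant phase exactly when a given formula is satisfiable. Hidden phases have been used before to prove hardness of identity testing~\cite{BBCSV}. The difficulty here is to prove rapid mixing, from every starting state, when the formula is unsatisfiable. By the theorem itself, no efficiently checkable criterion can be expected to do this. We use instead a global property that we call erosion, and prove that it implies a logarithmic Sobolev inequality. This proof combines the martingale method of Lu and Yau~\cite{LY} with a flow in the style of Sinclair~\cite{Sin}. It is related to the polymer dynamics of Chen et al.~\cite{CGGPSV}, who obtained polynomial bounds for a restricted Glauber dynamics by comparison with a chain that moves whole clusters. To pass to the two concrete models we use two-phase gadgets, following Sly~\cite{Sly}.

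\section{Preliminaries}

\paragraph{Exponential random graphs.}
Fix rational numbers $\alpha$ and $\beta$. An \emph{$(\alpha,\beta)$-ERGM} on $n$ vertices is specified by a rational weight $\theta_e$ for each pair $e$ of vertices. It is the distribution
\[
\mu(G)\propto\exp\Big(\sum_{e\in G}\theta_e+\alpha\cdot\#\{\text{two-stars of }G\}+\beta\cdot\#\{\text{triangles of }G\}\Big),
\]
where a two-star is a pair of edges with a common endpoint. Let $x_e$ be the indicator of edge $e$. Given all other pairs, the log-odds that $x_{ij}=1$ are
\begin{equation}\label{eq:odds}
\theta_{ij}+\sum_{k\ne i,j}\big(\alpha x_{ik}+\alpha x_{jk}+\beta x_{ik}x_{jk}\big).
\end{equation}

\paragraph{Binary systems.}
A \emph{binary system} is a distribution on $0$-$1$ vectors proportional to $\prod_i\lambda_i^{x_i}\prod_{i<j}g_{ij}^{x_ix_j}$, with \emph{activities} $\lambda_i>0$, interactions $g_{ij}\ge0$, and $0^0=1$. A vector is \emph{feasible} if it has positive probability. Changing a one to a zero preserves feasibility. The \emph{hard-core model} on a graph has all activities equal to $\lambda$, with $g_{ij}=0$ on edges and $g_{ij}=1$ elsewhere. Its uniqueness threshold is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

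\paragraph{Markov chains and entropy.}
A step of the \emph{Glauber dynamics} picks a uniformly random variable and resamples it from its conditional distribution given the others. In an ERGM the variables are the pairs of vertices. The \emph{mixing time} $\tmix$ is the first time at which the chain is within total variation distance $1/4$ of $\mu$ from every starting state. The Dirichlet form $\mathcal E(f)$ of the chain is the average over variables $i$ of $\E_\mu\Var_i f$, where $\Var_i$ is the variance given all variables but $i$.

Write $\Ent(F)=\E[F\log F]-\E F\log\E F$. We use three standard facts.
\begin{enumerate}[(i)]
\item The entropy of a function of independent random variables is at most the sum of its expected entropies in the separate variables~\cite{BGL}.
\item For a function $F$ on a finite probability space with probabilities $P(\omega)>0$, and any constant $a$,
\begin{equation}\label{eq:rothaus}
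\Ent(F^2)\le\sum_\omega P(\omega)\Big(2+\log\frac1{P(\omega)}\Big)(F(\omega)-a)^2 .
\end{equation}
Indeed, with $H=F-a$, Rothaus' lemma~\cite[Lemma 5.1.4]{BGL} gives $\Ent(F^2)\le\Ent(H^2)+2\E H^2$, and $H(\omega)^2\le\E H^2/P(\omega)$.
\item If a reversible chain with nonnegative eigenvalues satisfies $\Ent_\mu(f^2)\le L\,\mathcal E(f)$ for all $f$, then $\tmix=O(L(1+\log\log(1/\mu_{\min})))$, where $\mu_{\min}$ is the least positive probability~\cite{DSC}. Glauber dynamics is an average of projections, so its eigenvalues are nonnegative.
\end{enumerate}

\paragraph{Two computational problems.}
The first problem asks for a rough estimate of the mixing time.

\begin{problem}\prob{MIXING-TEST}

\textsc{Input:} a model, an integer $T$ in unary, and an integer $T'\ge T$ in binary

\textsc{Output:} yes if $\tmix\le T$, no if $\tmix>T'$, and either answer otherwise
\end{problem}

The second describes what a chain together with a correct termination test would provide.

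\begin{problem}\prob{SAFE-SAMPLE}

\textsc{Input:} a model $\mu$ and an integer $T$ in unary

\textsc{Output:} a random state or the message ``not converged''. For every input and every set $\mathcal A$ of states, the probability of returning a state in $\mathcal A$ must be at most $\mu(\mathcal A)+1/4$. If $\tmix\le T$, a state must be returned with probability at least $3/4$.
\end{problem}

In all reductions we assume, by padding, that the instances are sufficiently large.

\section{Erosion}

We first construct a quadratic function on sets. When the formula is unsatisfiable, every nonempty set can be improved by deleting any one of a constant fraction of its elements.

\begin{definition}
Let $\Phi$ be a function on the subsets of $V$. An element $v\in S$ is \emph{loose} in $S$ if $\Phi(S\setminus\{v\})\ge\Phi(S)+1$. The set $S$ is \emph{$\kappa$-erodible} if it has at least $\kappa|S|$ loose elements.
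\end{definition}

\begin{lemma}\label{lem:pcp}
There are positive constants $D,k,\kappa,\rho$ and a polynomial time algorithm that maps a Boolean formula to a graph $(V,E)$, with $N$ vertices and maximum degree at most $D$, and a function
\[
\Phi(S)=\sum_{uv\in E:\ u,v\in S}J_{uv}-k|S|
\]
with bounded integer coefficients, such that:
\begin{enumerate}[(a)]
\item every set of size at most $\rho N$ is $\kappa$-erodible;
\item if the formula is unsatisfiable, every set is $\kappa$-erodible;
\item if the formula is satisfiable, some set has $\Phi(S)\ge\rho N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the PCP theorem~\cite{ALMSS} in the form given by Feige~\cite{Feige}. It produces a bipartite graph, with degrees $3$ on one side and $5$ on the other, and a constraint on each edge over a fixed alphabet of vertex labels. If the formula is satisfiable then so are the constraints. Otherwise every labeling violates at least a fixed fraction $\delta>0$ of them. Replace each vertex by as many copies as its degree, and each edge by all edges between the corresponding copies. The graph becomes $15$-regular, and the largest satisfiable fraction is unchanged.

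As in~\cite{Dinur}, add an expander whose edges carry constraints that always hold. For fixed $d\geq 3$ and every large even number of vertices, one can construct a $d$-regular graph with nontrivial eigenvalues at most $3\sqrt d$ in absolute value~\cite{Alon}. Take $d$ so large that $15+3\sqrt d\le(15+d)/32$.

Consider the game that sends the two ends of a random directed edge of the union to two provers, and checks the labels they return. The original edges form a bipartite graph, so for each direction across it the provers' strategies define a labeling. Hence the value of the game is at most $1-15\delta/(15+d)$ in the unsatisfiable case. By the parallel repetition theorem~\cite{Raz}, a constant number of repetitions lowers the value to at most $1/512$.

The repeated game gives constraints, over a fixed alphabet $\Sigma$, on a tensor power $G$ of the union. This is a loopless $k$-regular multigraph, for a constant $k$, with nontrivial eigenvalues at most $k/32$ in absolute value. Let $N_0$ be its number of vertices.

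Suppose that we label a set $W$ of vertices. The \emph{satisfied degree} of a vertex of $W$ is the number of satisfied edges joining it to $W$. If $|W|\le N_0/32$, the eigenvalue bound shows that the sum of the satisfied degrees is at most $k|W|^2/N_0+k|W|/32\le k|W|/16$. If $|W|>N_0/32$ and the formula is unsatisfiable, the sum is at most $kN_0/512\le k|W|/16$. In either case, at least half of $W$ has satisfied degree at most $k/8$.

Now let $V=V(G)\times\Sigma$. For $u\ne v$, let the coefficient $J$ between $(u,a)$ and $(v,b)$ be four times the number of edges $uv$ satisfied by these labels. Between two labels of the same vertex let it be $-4k|\Sigma|$. The nonzero coefficients form a graph of maximum degree at most $D=(k+1)|\Sigma|$. Put $\rho=1/(32|\Sigma|)$. A satisfying labeling has $\Phi=2kN_0-kN_0\ge\rho N$, proving (c).

Let $S$ be as in (a) or (b). Call an element of $S$ \emph{conflicted} if $S$ contains another label of the same vertex. Let there be $z$ conflicted elements and $l$ loose elements. The positive coefficients at any element sum to at most $4k|\Sigma|$, so conflicted elements are loose and $l\ge z$. The other elements form a partial labeling, and at least half of them have satisfied degree at most $k/8$ in it. If such an element has no conflicted neighbor, deleting it increases $\Phi$ by at least $k/2\geq1$. Thus $l\ge(|S|-z)/2-Dz$. The two bounds give $|S|\le(2D+3)l$, so we take $\kappa=1/(2D+3)$.
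\end{proof}

\section{Mixing}

In this section we show that erosion implies a logarithmic Sobolev inequality. We allow more than two states per site, because our gadgets will occasionally malfunction.

Fix a graph on $V$ with maximum degree at most $D$, and a finite set $A$ of states containing $0$. The \emph{support} of $\sigma\in A^V$ is its set of nonzero sites, and $|\sigma|$ is the size of the support. We write $\sigma^v$ for the result of resetting site $v$ to $0$, and $\sigma+\tau$ for the union of configurations with disjoint supports.

\begin{definition}\label{def:erodible}
Let $w:A^V\to[0,\infty)$ satisfy $w(0)=1$, and $w(\sigma+\tau)=w(\sigma)w(\tau)$ whenever the two supports are disjoint and nonadjacent. Let $p_a$, for $a\ne0$, be positive numbers with sum at most $p$. A site $v\in\supp\sigma$ is \emph{loose} if $w(\sigma)\le p_{\sigma_v}w(\sigma^v)$. For $\kappa,b>0$, we call $w$ \emph{$(\kappa,p,b)$-erodible} if every $\sigma$ of positive weight has at least $\kappa|\sigma|$ loose sites and has $w(\sigma)\ge b^{|\sigma|}$.
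\end{definition}

For the rest of the section, $w$ is $(\kappa,p,b)$-erodible, $\pi$ is the distribution proportional to $w$, and $p$ is sufficiently small in terms of $D$ and $\kappa$ alone. Constants $C$ depend only on $D,\kappa,b$. Erasing loose sites one at a time gives
\begin{equation}\label{eq:peierls}
w(\sigma)\le\prod_{v\in\supp\sigma}p_{\sigma_v}.
\end{equation}

A \emph{cluster} $\gamma$ is a configuration of positive weight with nonempty connected support. We write $v\in\gamma$ for $v\in\supp\gamma$, and $\gamma^+$ for the support together with its neighbors. The clusters of $\sigma$ are its restrictions to the components of its support. Let $\gamma_v$ be the cluster of $\sigma$ that contains $v$, with $\gamma_v=0$ if $\sigma_v=0$. Define
\[
\nabla_vf(\sigma)=f(\sigma)-f(\sigma-\gamma_v),\qquad
\mathcal D(f)=\sum_v\E_\pi(\nabla_vf)^2=\E_\pi\sum_{\gamma\text{ cluster of }\sigma}|\gamma|\big(f(\sigma)-f(\sigma-\gamma)\big)^2 .
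\]

\begin{lemma}\label{lem:cluster}
Every $f$ satisfies $\Ent_\pi(f^2)\le C\,\mathcal D(f)$.
\end{lemma}

\begin{proof}
At most $(eD)^s$ connected sets of size $s$ contain a given site. By~\eqref{eq:peierls}, the clusters of size $s$ containing that site have total weight at most $(eDp)^s$. Also $|\gamma^+|\le(D+1)|\gamma|$. So for small $p$ we have $\sum_{\gamma\ni v}w(\gamma)\le1/2$, and all row and column sums of the matrix
\[
K_{vu}=2\sum_{\gamma:\ v\in\gamma,\ u\in\gamma^+}w(\gamma)|\gamma^+|^2
\]
are at most $1/2$.

For $\Lambda\subseteq V$, let $Z_\Lambda$ be the total weight of configurations supported in $\Lambda$. Let $\pi_\Lambda$ be $\pi$ conditioned on these configurations, with expectation $\E_\Lambda$ and $L^2$ norm $\|\cdot\|_\Lambda$.

\emph{Revealing one cluster.} Fix $v\in\Lambda$. For a cluster $\gamma\ni v$ supported in $\Lambda$, the event $\gamma_v=\gamma$ has probability
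\[
P(\gamma)=w(\gamma)Z_{\Lambda\setminus\gamma^+}/Z_\Lambda\le w(\gamma)
\]
under $\pi_\Lambda$. It follows that $Z_{\Lambda\setminus\{v\}}/Z_\Lambda\ge1/2$. As this holds for all $v$ and $\Lambda$, we also get $P(\gamma)\ge b^{|\gamma|}2^{-|\gamma^+|}$.

Let $F=\E_\Lambda[f^2\mid\gamma_v]^{1/2}$, so that $F(0)=\|f\|_{\Lambda\setminus\{v\}}$ and $F(\gamma)=\|f(\gamma+\cdot)\|_{\Lambda\setminus\gamma^+}$. By the triangle inequality,
\[
|F(\gamma)-F(0)|\le\|f(\gamma+\cdot)-f\|_{\Lambda\setminus\gamma^+}+\big|\,\|f\|_{\Lambda\setminus\gamma^+}-\|f\|_{\Lambda\setminus\{v\}}\big| .
\]
Fix a set $U$, and consider only $\Lambda\subseteq U$. For $u\in U$ put
\[
a_u=\max_{\Lambda':\ u\in\Lambda'\subseteq U}Z_{\Lambda'}\big(\|f\|_{\Lambda'}-\|f\|_{\Lambda'\setminus\{u\}}\big)^2,\qquad h_u=Z_U\,\E_U(\nabla_uf)^2,
\]
and put $a_u=h_u=0$ outside $U$. Pass from $\Lambda\setminus\{v\}$ to $\Lambda\setminus\gamma^+$ by deleting one site at a time. Each intermediate set $\Lambda'$ satisfies $Z_\Lambda P(\gamma)\le w(\gamma)Z_{\Lambda'}$. The Cauchy--Schwarz inequality therefore gives
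\begin{equation}\label{eq:one}
Z_\Lambda P(\gamma)\big(F(\gamma)-F(0)\big)^2\le2Z_\Lambda\E_\Lambda\big[\mathbf 1_{\gamma_v=\gamma}(\nabla_vf)^2\big]+2w(\gamma)|\gamma^+|\sum_{u\in\gamma^+}a_u .
\end{equation}

Since $\|f\|_\Lambda=\|F\|_\Lambda$, we have $(\|f\|_\Lambda-F(0))^2\le\sum_\gamma P(\gamma)(F(\gamma)-F(0))^2$. Also $Z_\Lambda\E_\Lambda(\nabla_vf)^2\le h_v$. Summing~\eqref{eq:one} over $\gamma$ and maximizing over $\Lambda$ shows that $a\le2h+Ka$ coordinatewise. By iteration, $Ka\le2K^*h$, where $K^*=\sum_{i\ge1}K^i$ has column sums at most $1$.

Now take $\Lambda=U$ and apply~\eqref{eq:rothaus} with the constant $F(0)$. Using $2+\log(1/P(\gamma))\le C|\gamma|$ and~\eqref{eq:one}, we obtain
\begin{equation}\label{eq:step}
\Ent_{\pi_U}\big(\E_U[f^2\mid\gamma_v]\big)\le C\,\E_U\big[|\gamma_v|(\nabla_vf)^2\big]+C\sum_{u\in U}K^*_{vu}\,\E_U(\nabla_uf)^2 .
\end{equation}

\emph{Revealing all clusters.} Order the sites, and reveal the clusters $\gamma_v$ in this order. Just before step $v$, let $U$ be the set of sites that do not precede $v$ and do not lie in $\gamma^+$ for any revealed cluster $\gamma$. Conditionally, $\sigma$ is the union of the revealed clusters with a sample from $\pi_U$. If $v\notin U$, step $v$ reveals nothing. Otherwise~\eqref{eq:step} applies to $f$ with the revealed clusters held fixed.

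By the chain rule for entropy, $\Ent_\pi(f^2)$ is the expected sum of the left sides of~\eqref{eq:step}. The first term on the right charges each cluster only at its first site, so these terms sum to $C\mathcal D(f)$. The second terms sum to at most $C\mathcal D(f)$, by the bound on the column sums of $K^*$.
\end{proof}

Next we replace the deletion of a cluster by deletions of single sites. There are many loose sites to choose from, and this pays for the factor $|\gamma|$ in $\mathcal D(f)$.

\begin{lemma}\label{lem:flow}
Every $f$ satisfies $\mathcal D(f)\le C\sum_v\E_\pi\big(f(\sigma)-f(\sigma^v)\big)^2$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a cluster of $\sigma$, of size $m$. Erase its sites one by one, each time choosing uniformly among the loose sites of what remains of $\gamma$. By multiplicativity, these sites are also loose in the whole configuration. If $\sigma=\tau_0,\tau_1,\dots,\tau_m=\sigma-\gamma$ is the resulting path, then by Cauchy--Schwarz
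\[
\big(f(\sigma)-f(\sigma-\gamma)\big)^2\le\sum_{r=0}^{m-1}2^{r+1}\big(f(\tau_r)-f(\tau_{r+1})\big)^2 .
\]
Average over paths and substitute into $\mathcal D(f)$. We bound the resulting coefficient of $\pi(\tau)(f(\tau)-f(\tau^v))^2$, for fixed $\tau$ and $v\in\supp\tau$.

Suppose that the step from $\tau$ to $\tau^v$ follows the erasure of a set $B$ of $r$ sites. Then $B$ is disjoint from $\supp\tau$ and lies in the component of $v$ in $B\cup\supp\tau$. Call such sets \emph{admissible}. This component is the support of $\gamma$, so $m=m(B)$ is determined by $B$.

Since only loose sites were erased, $\pi(\sigma)\le\pi(\tau)\prod_{u\in B}p_{\sigma_u}$. The sum of these products over the possible states on $B$ is at most $p^r$. The probability of erasing $B$ in some order, and then $v$, is at most
\[
r!\,\kappa^{-r-1}\frac{(m-r-1)!}{m!}=\frac{\kappa^{-r-1}}{m\binom{m-1}{r}} .
\]
The factor $m$ here cancels the factor $|\gamma|$ in $\mathcal D(f)$. So the coefficient is at most
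\[
\sum_{r\ge0}(2/\kappa)^{r+1}p^rW_r,\qquad\text{where}\quad W_r=\sum_{B\text{ admissible},\ |B|=r}\binom{m(B)-1}{r}^{-1}.
\]

Clearly $W_0=1$. Let $r\ge1$, and let $m_0$ be the size of the component of $v$ in $\supp\tau$. We can discover $B$ by growing this component. Repeatedly test the first untested outside neighbor of the current set for membership in $B$. When a test succeeds, add that site and all components of $\supp\tau$ adjacent to it. The times of the $r$ successes determine $B$. The first success occurs within $Dm_0$ tests, and there are at most $Dm(B)$ tests in all. Hence at most $Dm_0(DL)^{r-1}/(r-1)!$ admissible sets of size $r$ have $m(B)\le L$.

As $m(B)>m_0$, we have $L/2<m(B)\le L$ for some $L=2^im_0$ with $i\ge1$. In this range $\binom{m(B)-1}{r}\ge(L/2r)^r$. Therefore
\[
W_r\le\sum_{i\ge1}2^{-i}\frac{(2Dr)^r}{(r-1)!}\le r(2eD)^r .
\]
The coefficient is thus $O(1/\kappa)$ once $p\le\kappa/(8eD)$.
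\end{proof}

\begin{theorem}\label{thm:lsi}
For all $D$ and $\kappa>0$ there is a $p_0>0$ with the following property. If $w$ is $(\kappa,p,b)$-erodible on a graph of maximum degree at most $D$, and $p\le p_0$, then for every $f$
\[
\Ent_\pi(f^2)\le C(D,\kappa,b)\sum_v\E_\pi\big(f(\sigma)-f(\sigma^v)\big)^2 .
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:cluster} and~\ref{lem:flow}.
\end{proof}

\section{Hardness}

We now represent each site of Lemma~\ref{lem:pcp} by a gadget of constant size.

\begin{definition}
Fix $0\le q_0<q_1\le1$, $0\le g<1$ and $\lambda>0$, with $(1-g)q_1<1$. An \emph{$(\ell,\varepsilon)$-switch} is a binary system with $\ell$ positive and $\ell$ negative \emph{terminal} variables, whose joint distribution is
\[
(1-\varepsilon)\,\frac{Q_0+Q_1}{2}+\varepsilon R .
\]
Here $R$ is any distribution. Under $Q_s$ the terminals are independent, the positive ones with mean $q_s$ and the negative ones with mean $q_{1-s}$. A \emph{switch family} contains such a switch for every $\ell$ and every $\varepsilon\in(0,1)$.

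A \emph{network} consists of disjoint copies of one switch, some \emph{extra} variables of activity $\lambda$, and a set of disjoint \emph{links}. A link joins a terminal $x$ to a variable $y$ that is either a terminal of another copy or an extra variable, and multiplies the weight by $g^{xy}$. Every extra variable is linked. For any two copies, the terminals of the first that are linked to the second all have the same sign.
\end{definition}

\begin{lemma}\label{lem:network}
For every switch family there is a polynomial time algorithm that maps a formula to a network $\mu$, made of $N$ copies of a fixed switch, and a set $\mathcal H$ of states recognizable in polynomial time, such that:
\begin{enumerate}[(a)]
\item If the formula is unsatisfiable, then $\mu(\mathcal H)\le2e^{-N}$, and $\Ent_\mu(f^2)\le C\sum_i\E_\mu\Var_if$ for all $f$. The constant $C$ depends only on the family.
\item If the formula is satisfiable, then $\mu(\mathcal H)\ge1-2e^{-N}$. Moreover, from a certain starting distribution, any chain that preserves $\mu$ and changes at most one variable per step reaches $\mathcal H$ within $T$ steps with probability at most $(2T+1)e^{-N}$.
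\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pcp}, and put $\kappa'=\kappa/(D+2)$. Choose $p<1$ small enough for Theorem~\ref{thm:lsi} with parameters $D,\kappa'$, and such that $2p^{\rho/8}\le1/e$. We will choose a large integer $t$, then a large integer $r$, and then a small $\varepsilon\le1/2$. Constants $C_t$ may depend on $t$, but not on $r$ or $\varepsilon$.

\emph{Construction.} Take one switch for each $v\in V$. If two switches have terminal distributions $Q_s$ and $Q_{s'}$, a link between positive terminals has expected weight $1-(1-g)q_sq_{s'}$. Write the logarithm of this weight as a multilinear polynomial in $s,s'\in\{0,1\}$, and let $-\zeta$ be the coefficient of $ss'$. Then $\zeta>0$, because
\[
\big(1-(1-g)q_0q_1\big)^2-\big(1-(1-g)q_0^2\big)\big(1-(1-g)q_1^2\big)=(1-g)(q_1-q_0)^2 .
\]
A link between terminals of opposite signs has coefficient $+\zeta$. For each $uv\in E$, insert $t|J_{uv}|$ identical links, of the kind that makes the total coefficient $t\zeta J_{uv}$.

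A link from a positive terminal to an extra variable contributes the factor $1+\lambda(1-(1-g)q_s)$. This lowers the coefficient of $s$ in the logarithm by a constant $C_0>0$. At a negative terminal it raises the coefficient by $C_0$. Use such links to bring each linear coefficient within $C_0$ of $-t\zeta k$.

So far we have used at most $C_t$ terminals of each switch. Reserve $r$ more positive terminals of each switch as unlinked \emph{readouts}. This determines $\ell$, and we use an $(\ell,\varepsilon)$-switch.

\emph{Hidden states.} Let $A$ consist of $0$, $1$, and one \emph{faulty} state for each terminal pattern $a$ with $R(a)>0$. For a faulty state, let $Q_a$ be the point mass at $a$. The terminal distribution of a switch is then exactly a mixture of the product distributions $Q_a$, $a\in A$. The states $0$ and $1$ have mixture weight $(1-\varepsilon)/2$ each, and a faulty state has mixture weight $\varepsilon R(a)$.

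Expanding this mixture at every switch expresses $\mu$ as the marginal of a distribution on pairs $(\sigma,x)$ with $\sigma\in A^V$. Let $\pi$ be the marginal of $\sigma$, and let $w=\pi/\pi(0)$. Because each $Q_a$ is a product and the links are disjoint, $\pi(\sigma)$ is proportional to the product of the mixture weights and one factor for each link. That factor depends only on the states of the switches that the link touches. Hence $w$ is multiplicative as in Definition~\ref{def:erodible}.

Write $S=\{v:\sigma_v=1\}$. If no site is faulty, the construction gives
\begin{equation}\label{eq:weight}
\log w(\sigma)=t\zeta\,\Phi(S)+\sum_{v\in S}\xi_v,\qquad|\xi_v|\le C_0,
\end{equation}
where the $\xi_v$ do not depend on $\sigma$. Choose $t$ so that $p_1:=e^{C_0-t\zeta}\le p/2$ and $t\zeta\rho\ge C_0+2$.

Every link factor is at most $1+\lambda$. It is at least $1-(1-g)q_1>0$ if the link touches a switch in state $0$. So resetting a site to $0$ keeps a positive weight positive. It also follows that every faulty site is loose if we set $p_a=\varepsilon e^{C_t}R(a)$. For small $\varepsilon$ these numbers sum to at most $p/2$.

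By~\eqref{eq:weight}, a loose element of $S$ with no faulty neighbor is a loose site of $\sigma$. Suppose that $S$ is $\kappa$-erodible, and that $\sigma$ has $z$ faulty sites and $l$ loose sites. Then $l\ge z$ and $l\ge\kappa|S|-Dz$, so $l\ge\kappa'|\sigma|$. In particular~\eqref{eq:peierls} holds whenever $|S|\le\rho N$, and it holds for all $\sigma$ if the formula is unsatisfiable.

\emph{The entropy inequality.} Suppose that the formula is unsatisfiable. The factors of $\pi$ take values in a fixed finite set, so every positive weight is at least $b^{|\sigma|}$ for a constant $b>0$. Thus $w$ is $(\kappa',p,b)$-erodible, and Theorem~\ref{thm:lsi} applies to $\pi$.

Given $\sigma$, we can generate $x$ in two rounds. First sample the linked pairs and the unlinked terminals, which are conditionally independent. Then sample the interior of each switch given its terminals. For each of these choices, prepare an independent random table that lists an outcome for every possible value of the local data on which the choice depends. The tables have distributions from a fixed finite list, and $x$ is a function of $\sigma$ and the tables.

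Resetting one site of $\sigma$ to $0$, or resetting one table to a fixed possible value, produces another feasible vector. It differs from $x$ only within a \emph{block}, which consists of one switch, its neighboring switches, and their extra variables. Apply fact (i) to $\sigma$ and the tables, using Theorem~\ref{thm:lsi} for $\sigma$ and~\eqref{eq:rothaus} for each table. This gives
\[
\Ent_\mu(f^2)\le C\sum_{\text{blocks }B}\E_\mu\max_y\big(f(x)-f(y)\big)^2,
\]
where $y$ ranges over feasible vectors that agree with $x$ outside $B$. Given the variables outside $B$, there are boundedly many such vectors, and their conditional probabilities are bounded below. They are connected by single changes, since we can empty $B$ and refill it. So the term for $B$ is at most $C\sum_{i\in B}\E_\mu\Var_if$. Each variable lies in at most $D+1$ blocks, and the inequality in (a) follows.

\emph{Reading the hidden states.} Now let the formula be arbitrary. Let $\bar x$ be the average of the $rN$ readouts, and put $M=(\bar x-q_0)/(q_1-q_0)$. Call $(\sigma,x)$ \emph{misleading} if $M$ differs from $|S|/N$ by more than $\rho/8$.

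Put $\eta=\rho(q_1-q_0)/16$. If fewer than $\eta N$ sites are faulty, the conditional mean of $M$ given $\sigma$ is within $\rho/16$ of $|S|/N$. By Hoeffding's inequality, the pair is then misleading with conditional probability at most $2e^{-2\eta^2rN}$. The total $w$-weight of all configurations is at most $e^{C_tN}$, and that of the configurations with at least $\eta N$ faulty sites is at most $e^{C_tN}\varepsilon^{\eta N}$. Choosing $r$ large and then $\varepsilon$ small, we get
\begin{equation}\label{eq:mislead}
\Pr[\text{misleading}]\le e^{-N}\pi(0).
\end{equation}

The configurations that satisfy~\eqref{eq:peierls} and have $|S|\ge\rho N/8$ have total weight at most $2^Np^{\rho N/8}\le e^{-N}$. Together with~\eqref{eq:mislead}, this shows that
\begin{equation}\label{eq:band}
\mu(\rho/4\le M\le3\rho/4)\le2e^{-N}\pi(0).
\end{equation}
For an unsatisfiable formula it also shows that $\mu(M\ge\rho/4)\le2e^{-N}$. Let $\mathcal H$ be the event that $\bar x$ exceeds a fixed rational threshold, chosen to correspond to a value of $M$ strictly between $\rho/4$ and $3\rho/4$. This completes (a).

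\emph{The satisfiable case.} Lemma~\ref{lem:pcp}(c) and~\eqref{eq:weight} give a configuration of weight at least $e^{2N}$, so $\pi(0)\le e^{-2N}$. The configurations with $|S|\le\rho N$ have total weight at most $(1+p)^N\leq 2^N$. So by~\eqref{eq:mislead}, the complement of $\mathcal H$ has probability at most $(2^N+e^{-N})\pi(0)\le2e^{-N}$.

Start the chain from the distribution of $x$ given $\sigma=0$. By~\eqref{eq:mislead}, it starts with $M<\rho/4$ except with probability $e^{-N}$. Its initial distribution is pointwise at most $\mu/\pi(0)$, and so is its distribution at every later time. One step changes $M$ by $O(1/N)$, so the chain cannot get from $M<\rho/4$ to $\mathcal H$ without visiting the event in~\eqref{eq:band}. A union bound over the steps proves (b).
\end{proof}

In an ERGM, two edges with a common endpoint interact with coefficient $\alpha$ if the pair that closes their triangle is absent, and $\alpha+\beta$ if it is present. Write $J^+=\max(\alpha,\alpha+\beta)$ and $J^-=\min(\alpha,\alpha+\beta)$. These two interactions suffice to build a switch.

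\begin{lemma}\label{lem:star}
Suppose that $\beta\ne0$ and $J^-<0$. There is a switch family with $q_0=0$, $q_1=1$, $g=e^{J^-}$ and $\lambda=1$ of the following form. The variables of each switch form two halves, one containing the positive terminals and the other the negative terminals. The interaction is $e^{J^+}$ within each half and $e^{J^-}$ between the halves. The logarithms of the activities are rational.
\end{lemma}

\begin{proof}
Let each half have $m$ variables, and put $y_i=x_i-1/2$. Choose the activities so that the log-weight is $\sum_{i<j}(\log g_{ij})y_iy_j$, up to a constant. Let $Y$ and $Y'$ be the sums of the $y_i$ over the two halves. Up to a constant, the log-weight equals
\[
a(Y-Y')^2+a'(Y+Y')^2,\qquad a=\frac{J^+-J^-}{4},\quad a'=\frac{J^++J^-}{4}.
\]
The hypotheses say that $a>a'':=\max(a',0)$.

Call a state \emph{ideal} if one half is all ones and the other is all zeros. The two ideal states have equal weight. A state at Hamming distance $i\le m$ from the nearer of them has $|Y-Y'|=m-i$ and $|Y+Y'|\le i$. Its log-weight is smaller by at least $a(2mi-i^2)-a''i^2\ge(a-a'')mi$. The non-ideal states therefore have total probability at most $\sum_{i\ge1}(2m)^ie^{-(a-a'')mi}$, which is less than $\varepsilon$ for large $m$. Take $\ell$ terminals from each half.
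\end{proof}

\begin{theorem}\label{thm:ergm}
Fix rational $\alpha,\beta$ with $\beta\ne0$ and $\min(\alpha,\alpha+\beta)<0$. There are constants $c,C>0$ and a polynomial time algorithm that maps a formula to an $(\alpha,\beta)$-ERGM $\mu$ on $n$ vertices, with $|\theta_e|\le Cn$, and a set $\mathcal H$ of graphs recognizable in polynomial time, such that:
\begin{enumerate}[(a)]
\item if the formula is unsatisfiable, then $\tmix\le Cn^2\log n$ and $\mu(\mathcal H)\le e^{-cn}$;
\item if the formula is satisfiable, then $\tmix>e^{cn}$ and $\mu(\mathcal H)\ge1-e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Build the network of Lemma~\ref{lem:network} from the switches of Lemma~\ref{lem:star}. Represent each switch by a star whose edges are its variables, and each extra variable by a star with one leaf. For each link, identify the leaves of the two linked edges. The resulting graph has $n=\Theta(N)$ vertices. Call its edges \emph{free}. To every other pair we assign a \emph{frozen} value, present or absent, as follows.

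Two free edges that share a leaf are linked, and their triangle is closed by a pair of centers. Freeze this pair so that the coefficient is $J^-$. Two free edges that share a center have their triangle closed by a pair of leaves. Freeze this pair so that the coefficient is $J^+$ or $J^-$, as the switch requires. A pair of leaves lies in two stars only if both leaves come from links between the same two switches. In that case the two leaves lie in a common half of each switch, so both switches require $J^+$. Freeze all remaining pairs as absent.

Free edges join centers to leaves, so no triangle has three free edges. Thus, given the frozen values, the log-weight is quadratic in the free edges and has the interactions of the network. We match the linear terms by choosing bounded rational weights $\theta_e$ for the free edges.

Give each frozen pair the weight $\pm(2|\alpha|+|\beta|+1)n$, with the sign that favors its frozen value. By~\eqref{eq:odds}, it takes the wrong value with conditional probability at most $e^{-n}$, whatever the other pairs are. So $\mu$ is within total variation distance $n^2e^{-n}$ of the network distribution, extended by the frozen values. This gives the claims about $\mathcal H$.

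Let the \emph{restricted chain} be the Glauber dynamics that starts with the correct frozen values and ignores updates to frozen pairs. From such a start, it can be coupled to agree with the true chain for $T$ steps, except with probability $Te^{-n}$.

In case (a), Lemma~\ref{lem:network}(a) gives $\Ent(f^2)\le O(n^2)\,\mathcal E(f)$ for the restricted chain. Its least stationary probability is $e^{-O(n)}$. By fact (iii), it comes within any fixed distance of its stationary distribution in $O(n^2\log n)$ steps. From any start, the true chain updates every pair within $O(n^2\log n)$ steps and then has all the frozen values, with probability $1-o(1)$. Hence $\tmix=O(n^2\log n)$.

In case (b), Lemma~\ref{lem:network}(b) gives a start from which the restricted chain avoids $\mathcal H$ for $e^{N/2}$ steps with probability $1-o(1)$. Since $n\ge N$, so does the true chain. As $\mu(\mathcal H)=1-o(1)$, we get $\tmix>e^{N/2}$.
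\end{proof}

The same proof covers the lazy Metropolis chain, which picks a random pair and toggles it with probability $\frac12\min(1,\mu(G')/\mu(G))$. That chain has nonnegative eigenvalues, and each of its toggle probabilities is within a factor of two of the corresponding Glauber probability.

\begin{theorem}\label{thm:hardcore}
Fix $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There are constants $c,C>0$ and a polynomial time algorithm that maps a formula to an $n$-vertex graph of maximum degree at most $\Delta$ with the following property. The Glauber dynamics of its hard-core model at activity $\lambda$ has $\tmix\le Cn\log n$ if the formula is unsatisfiable, and $\tmix>e^{cn}$ if it is satisfiable.
\end{theorem}

\begin{proof}
We use the gadget of Sly and Sun~\cite{Sly,SS}, as formulated in~\cite{CGGGJSV}. For $\lambda>\lambda_c(\Delta)$ there are constants $0<q_0<q_1<1$ such that the following holds for all $\ell$ and $\varepsilon'>0$. There is a graph of maximum degree at most $\Delta$, with $\ell$ positive and $\ell$ negative terminals of degree at most $\Delta-1$, whose independent sets are divided into two phases $s=0,1$. Each phase has probability at least $(1-\varepsilon')/2$. Given phase $s$, each terminal pattern has probability within a factor $1\pm\varepsilon'$ of its probability under $Q_s$.

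With $\varepsilon'=\varepsilon/2$, the terminal distribution is pointwise at least $(1-\varepsilon)(Q_0+Q_1)/2$. These graphs therefore form a switch family with $g=0$. Links are edges and extra variables are pendant vertices, so a network is a hard-core model with maximum degree at most $\Delta$ and $n=\Theta(N)$. The two bounds follow from Lemma~\ref{lem:network} and fact (iii).
\end{proof}

\section{Dichotomy}

It remains to treat the parameters with $\min(\alpha,\alpha+\beta)\ge0$. The following argument is that of Propp and Wilson~\cite{PW}, included for completeness.

\begin{lemma}\label{lem:monotone}
If $\min(\alpha,\alpha+\beta)\ge0$, then for $(\alpha,\beta)$-ERGMs there are randomized polynomial time algorithms for \prob{SAFE-SAMPLE}, and for \prob{MIXING-TEST} with $T'\ge T\lceil\log_2(10n^2)\rceil$.
\end{lemma}

\begin{proof}
The log-odds~\eqref{eq:odds} are nondecreasing in every variable. So copies of the chain that update the same pairs, using the same uniform random thresholds, preserve inclusion of graphs. Run copies from the empty and complete graphs for $T_1=T\lceil\log_2(10n^2)\rceil$ steps. If they agree, return their common graph. Otherwise answer ``not converged''.

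A stationary copy lies between these two, so the probability of returning a graph in $\mathcal A$ is at most $\mu(\mathcal A)$. By monotonicity, the probability that the two copies differ on a given pair is at most the total variation distance between their distributions. If $\tmix\le T$, this is at most $2^{-T_1/T}$, and the copies agree with probability at least $19/20$. If $\tmix>T_1$, they agree with probability less than $3/4$, by the coupling inequality. A constant number of runs distinguishes these cases. Computing the update probabilities to $O(\log T_1)$ bits changes all of these probabilities by at most $1/100$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix rational $\alpha$ and $\beta\ne0$, and consider $(\alpha,\beta)$-ERGMs.
\begin{enumerate}[(a)]
\item If $\min(\alpha,\alpha+\beta)\ge0$, then \prob{SAFE-SAMPLE}, and \prob{MIXING-TEST} with $T'\ge T\lceil\log_2(10n^2)\rceil$, can be solved in randomized polynomial time.
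\item Otherwise, there are $c,C>0$ for which \prob{MIXING-TEST} is \cc{coNP}-hard with $T=\lceil Cn^2\log n\rceil$ and $T'=\lfloor e^{cn}\rfloor$. Unless $\cc{RP}=\cc{NP}$, there is no randomized polynomial time algorithm for \prob{SAFE-SAMPLE}, even with this value of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:monotone}, and the first claim of (b) is Theorem~\ref{thm:ergm}. For the second claim, run a supposed algorithm on the model of Theorem~\ref{thm:ergm}. If the formula is unsatisfiable, it returns a graph outside $\mathcal H$ with probability at least $3/4-1/4-o(1)$. If the formula is satisfiable, it does so with probability at most $1/4+o(1)$. Repetition then gives $\cc{NP}\subseteq\cc{BPP}$, which implies $\cc{RP}=\cc{NP}$.
\end{proof}

In case (b), a certificate that excludes $\tmix>e^{cn}$ for the model of Theorem~\ref{thm:ergm} is a certificate that the formula is unsatisfiable. If every model with $\tmix\le Cn^2\log n$ had a short, efficiently checkable one, we would have $\cc{NP}=\cc{coNP}$.

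\section{Conclusion}

For ERGMs with individual edge weights, a fixed two-star weight and a fixed nonzero triangle weight, convergence can be detected efficiently and reliably exactly when the model is monotone, assuming $\cc{RP}\ne\cc{NP}$. In the other cases, every efficient diagnostic either endorses wrong samples on some models or gives up on some models that mix in $O(n^2\log n)$ steps. For the hard-core model, recognizing rapid mixing becomes hard at the same threshold as sampling.

Our classification does not cover the pure two-star model with $\alpha<0$, where the switch of Lemma~\ref{lem:star} fails. It also leaves open the dense scaling, in which the edge weights are bounded and $\alpha$ and $\beta$ have order $1/n$.

\end{document}
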